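# An Exact Penalty Approach to Generalized Moment Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We give a short proof of the theorem of Byrnes and Lindquist that a positive moment sequence is matched by exactly one density $\Psi/Q$, with $\Psi$ prescribed and $Q$ the minimizer of a strictly convex functional. We add to this functional half the squared error in the zeroth moment equation. The sum has an interior minimum, and one differentiation shows that the error vanishes there. No inverse function theorem is used, and the functional is never extended to the boundary. Existence is proved under the condition that $\int\Psi/Q$ diverges on the boundary of the positive cone. This holds, for instance, for Lipschitz basis functions on a compact interval when $\Psi$ is bounded away from zero. The condition is missing from the original statement, and we show that it is necessary for solvability for all positive sequences. The proof thus covers every interval, basis and numerator for which that statement is true.

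**Key words.** Moment problems, complexity constraint, convex optimization, exact penalty, Kullback-Leibler distance.

## 1 Introduction

Moment problems with a complexity constraint grew out of rational covariance extension. For that problem, Georgiou [8] proved by degree theory that every choice of numerator admits a solution. Byrnes, Lindquist, Gusev and Matveev [6] proved uniqueness, and Byrnes, Gusev and Lindquist [2] obtained the solution by convex optimization. In [3, Theorem 3.4], Byrnes and Lindquist passed to general basis functions. Their theorem says that, for a positive sequence $c$ and a positive function $\Psi$, exactly one positive generalized polynomial $Q$ gives the density $\Psi/Q$ the moments $c$, and that this $Q$ minimizes a strictly convex functional $\mathbb J_\Psi$.

The difficult part is existence. Apart from degree theory, the proofs known to us are of three kinds. The first shows that the moment map is proper and then applies a global inverse function theorem. This is the route of [3, 5]. Its shortest version known to us, due to Karlsson, Lindquist and Ringh [10, Lemma 3.3 and Theorem 3.4], rests on Hadamard's theorem. The second extends $\mathbb J_\Psi$ to the closed cone, proves that the extension is lower semicontinuous with bounded sublevel sets, and then analyzes a possible minimizer on the boundary, by one-sided derivatives or by measure-valued multipliers; see [2, 4, 12], and [1, 11] for earlier work on entropy maximization. The third follows a homotopy and shows that the resulting differential equation can be integrated to its endpoint [9].

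In this paper we keep only the compactness estimates that these arguments have in common. The step that comes after them, whether global inversion, boundary analysis or continuation, is replaced by the observation that a product $\rho\,(1+\int\Psi/Q^2)$ can vanish only if $\rho=0$. Beyond calculus, the existence proof uses finite-dimensional compactness and one application of Fatou's lemma.

The estimates are borrowed from [4, 10, 12], and the duality argument for uniqueness is standard. Penalizing a stationarity condition is a familiar device in nonlinear programming [7]. The contribution here is to penalize the zeroth moment equation alone, which both excludes the boundary and creates no new critical points. We have not found this argument in the literature on moment problems.

One point about the statement needs care. As printed, [3, Theorem 3.4] allows unbounded intervals and numerators that come arbitrarily close to zero, and in this generality it is false (Examples 3.2 and 3.3). We prove existence under a weighted form of the divergence condition [10, Condition 3.1], and we show that the printed assertion fails whenever this condition does. Uniqueness and the minimum property of a solution need no added hypothesis.

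Section 2 explains the idea and Section 3 states the results. The theorem is proved in Sections 4 and 5. Section 6, which that proof does not use, shows that the divergence condition is necessary.

## 2 Rational covariance extension as a model problem

Let $c_0,\dots,c_n$ have a positive definite Toeplitz matrix, and let $\Psi$ be a positive trigonometric polynomial. One seeks a positive trigonometric polynomial $Q$ of degree at most $n$ such that

$$\int_{-\pi}^{\pi}e^{ik\theta}\,\frac{\Psi}{Q}\,d\theta=c_k,\qquad k=0,1,\dots,n. \tag{2.1}$$

These are the critical point equations of a linear functional minus $\int\Psi\log Q$. The logarithm, however, is not a barrier. For $\Psi=1$ and $Q=1+\varepsilon-\cos\theta$, the integral $\int\Psi\log Q$ stays bounded as $\varepsilon\downarrow0$. This is why direct minimization requires a separate study of the boundary.

In the same example, $\int\Psi/Q=2\pi/\sqrt{\varepsilon(2+\varepsilon)}$ does blow up. Moreover, the value of this integral at a solution is known in advance: by (2.1), it is $c_0$. Hence $(c_0-\int\Psi/Q)^2$ is a barrier that vanishes, together with its gradient, at the point we are looking for.

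## 3 The generalized moment problem and a divergence condition

We use the setting of [3]. Let $\mathcal I$ be an interval of positive length, over which all integrals are taken. Let $\alpha_0=1,\alpha_1,\dots,\alpha_n$ be continuous functions on $\mathcal I$, the first $r\ge 1$ real and the others complex. We assume that $\alpha_0,\dots,\alpha_{r-1}$ and the real and imaginary parts of $\alpha_r,\dots,\alpha_n$ are linearly independent over $\mathbb R$. Let $\mathfrak P$ be the real vector space of functions

$$q=\sum_{k=0}^n q_k\alpha_k,\qquad (q_0,\dots,q_n)\in\mathbb R^r\times\mathbb C^{n-r+1}.$$

Capital letters denote real parts, so that $Q=\operatorname{Re}q$, $H=\operatorname{Re}h$, and so on. By independence and continuity, $Q=0$ almost everywhere only if $q=0$.

Let $\mathfrak P_+$ be the convex cone of all $q$ with $Q>0$ on $\mathcal I$, and let $\partial\mathfrak P_+$ be its boundary in $\mathfrak P$. Its closure $\overline{\mathfrak P}_+$ consists of all $q$ with $Q\ge0$, since such a $q$ is the limit of $q+\varepsilon$. For $c\in\mathbb R^r\times\mathbb C^{n-r+1}$, put

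$$\langle c,q\rangle=\operatorname{Re}\sum_{k=0}^n c_kq_k .$$

Every real linear functional on $\mathfrak P$ has this form for exactly one $c$. The set $\mathfrak C_+$ of *positive sequences* consists of those $c$ with $\langle c,q\rangle>0$ for all nonzero $q\in\overline{\mathfrak P}_+$.

For a positive function $\Phi$, the moment conditions

$$\int\alpha_k\Phi\,dt=c_k,\qquad k=0,1,\dots,n, \tag{3.2}$$

in which the integrals are required to converge absolutely, are therefore equivalent to

$$\int H\Phi\,dt=\langle c,h\rangle\qquad\text{for all }h\in\mathfrak P. \tag{3.3}$$

The *complexity constraint* requires that $\Phi=\Psi/Q$ with $q\in\mathfrak P_+$. Here $\Psi$ is given in the class $\mathcal G_+$ of positive functions such that $\alpha_k\Psi/Q$ is integrable for all $k$ and all $q\in\mathfrak P_+$. Taking $q=1$ shows that each $\alpha_k\Psi$ is integrable, and we write $\kappa=\int\Psi\,dt$.

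With the convention $1/0=\infty$, the *divergence condition* is

$$\int\frac{\Psi}{Q}\,dt=\infty\qquad\text{for every }q\in\partial\mathfrak P_+. \tag{D}$$

The first example verifies it in the usual setting, by an argument of Byrnes and Lindquist (see [10, Remark 3.6]). The other two satisfy all the printed hypotheses of [3, Theorem 3.4] but have no solution.

**Example 3.1.** Suppose that $\mathcal I$ is compact, the $\alpha_k$ are Lipschitz (for instance $C^2$), and $\Psi$ is integrable with $\Psi\ge\delta>0$. Then $\Psi\in\mathcal G_+$ and $\mathfrak P_+$ is open. If $q\in\partial\mathfrak P_+$, then $Q$ has a zero $t_0$, so $0\le Q(t)\le M|t-t_0|$ for some $M>0$. Consequently

$$\int\frac\Psi Q\,dt\ge\frac\delta M\int\frac{dt}{|t-t_0|}=\infty,$$

and (D) holds. This includes the problem of Section 2.

**Example 3.2.** Take $\mathcal I=[0,1]$ with basis $1,t$, and let $\Psi(t)=t$ for $t>0$ and $\Psi(0)=1$. The sequence $c=(1,\tfrac13)$ is positive, being the moment sequence of the density $2(1-t)$. For every $q\in\mathfrak P_+$, the function $\Psi/Q$ has derivative $q_0/Q^2>0$ on $(0,1]$. An increasing probability density on this interval has mean at least $\tfrac12$, so $\Psi/Q$ cannot have the moments $c$.

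**Example 3.3.** Take $\mathcal I=\mathbb R$ with basis $1,t,t^2$, and let $\Psi$ be the standard normal density. The sequence $c=(1,0,2)$ is positive, being the moment sequence of a normal density. Suppose that $\Psi/Q$ has these moments, with $q\in\mathfrak P_+$. Then (3.3) with $h=q$ and the Cauchy-Schwarz inequality give

$$q_0+2q_2=1\le\int\Psi Q\,dt\int\frac\Psi Q\,dt=q_0+q_2 .$$

Thus $q_2\le0$. Since $Q>0$ on $\mathbb R$, this forces $q_2=q_1=0$, and so $Q=1$. But the second moment of $\Psi$ is $1$, not $2$.

The next two theorems correspond to those with the same numbers in [3]. All statements are made under the standing assumptions of this section on $\mathcal I$ and $\alpha_0,\dots,\alpha_n$.

**Theorem 3.4.** *Let $c\in\mathfrak C_+$ and $\Psi\in\mathcal G_+$, and consider the equations*

$$\int\alpha_k\frac\Psi Q\,dt=c_k,\qquad k=0,1,\dots,n. \tag{3.4}$$

*(i) If (D) holds, then (3.4) has a solution in $\mathfrak P_+$. In particular, this is so if $\mathcal I$ is compact, the $\alpha_k$ are Lipschitz, and $\Psi$ is bounded away from zero.*

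*(ii) Whether or not (D) holds, the functional*

$$\mathbb J_\Psi(q)=\langle c,q\rangle-\int\Psi\log Q\,dt \tag{3.5}$$

*is finite and strictly convex on $\mathfrak P_+$, and any solution of (3.4) in $\mathfrak P_+$ is its unique minimizer there. In particular, there is at most one such solution.*

**Theorem 3.5.** *Let $c\in\mathfrak C_+$ and $\Psi\in\mathcal G_+$, and suppose that (3.4) has a solution $\hat q\in\mathfrak P_+$, as it does under (D). Then $\Psi/\hat Q$ is, up to null sets, the unique minimizer of*

$$\mathbb I_\Psi(\Phi)=\int\Psi\log\frac\Psi\Phi\,dt \tag{3.6}$$

*among positive integrable functions $\Phi$ satisfying (3.2).*

Finally, (D) cannot be weakened.

**Proposition 3.6.** *If $\Psi\in\mathcal G_+$ and (D) fails, then there is a $c\in\mathfrak C_+$ for which (3.4) has no solution in $\mathfrak P_+$.*

## 4 A derivation of the moment equations from an exact penalty

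We prove Theorem 3.4(i), beginning with some facts that are evident when $\mathcal I$ is compact. Since $\int\Psi/Q$ is finite on $\mathfrak P_+$, condition (D) implies that $\mathfrak P_+$ is open. Hence, given $h\in\mathfrak P$ and $q\in\mathfrak P_+$, we have $1\pm\varepsilon H>0$ and $Q-\varepsilon>0$ for small $\varepsilon>0$. So $\|h\|=\sup|H|$ is a norm on $\mathfrak P$, and $\inf Q>0$. As $\Psi$ is integrable, $\int\Psi\log Q$ and $\int\Psi/Q$ are then finite and differentiable on $\mathfrak P_+$, with derivatives taken under the integral sign.

On $\mathfrak P_+$, define

$$\rho(q)=c_0-\int\frac\Psi Q\,dt,\qquad E(q)=\mathbb J_\Psi(q)+\tfrac12\rho(q)^2 .$$

*The function $E$ attains its minimum.* The functional $\langle c,\cdot\rangle$ has a minimum $m>0$ on the compact set $\{q\in\overline{\mathfrak P}_+:\|q\|=1\}$. Therefore

$$E(q)\ge m\|q\|-\kappa\log\|q\|+\tfrac12\rho(q)^2. \tag{4.7}$$

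The function $mx-\kappa\log x$ is bounded below on $(0,\infty)$ and tends to infinity with $x$. So both $\|q^{(j)}\|$ and $\rho(q^{(j)})$ are bounded along a minimizing sequence $q^{(j)}$ for $E$. Passing to a subsequence, we have $q^{(j)}\to\hat q\in\overline{\mathfrak P}_+$, and Fatou's lemma gives

$$\int\frac{\Psi}{\hat Q}\,dt\le\liminf_{j\to\infty}\bigl(c_0-\rho(q^{(j)})\bigr)<\infty .$$

By (D), $\hat q\in\mathfrak P_+$. By continuity, $\hat q$ minimizes $E$.

*The minimizer solves the moment problem.* The derivative of $E$ at $\hat q$ vanishes in every direction $h\in\mathfrak P$, that is,

$$\langle c,h\rangle-\int H\frac{\Psi}{\hat Q}\,dt+\rho(\hat q)\int H\frac{\Psi}{\hat Q^2}\,dt=0. \tag{4.8}$$

For $h=1$ this reads

$$\rho(\hat q)\left(1+\int\frac{\Psi}{\hat Q^2}\,dt\right)=0 .$$

Hence $\rho(\hat q)=0$, and (4.8) becomes (3.3) with $\Phi=\Psi/\hat Q$. This proves Theorem 3.4(i). ∎

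## 5 Duality and uniqueness

We now prove Theorem 3.4(ii) and Theorem 3.5, without assuming (D). The functional $\mathbb J_\Psi$ is finite because $|\log Q|\le Q+1/Q$. It is strictly convex because $-\log$ is, and because the real parts of distinct elements of $\mathfrak P$ differ on a set of positive measure.

Let $q\in\mathfrak P_+$, let $\Phi>0$ satisfy (3.2), and put $x=Q\Phi/\Psi$. Then

$$\Psi\log\frac\Psi\Phi+Q\Phi-\Psi\log Q-\Psi=\Psi\,(x-1-\log x)\ge0,$$

with equality exactly where $x=1$. The last three terms on the left are integrable, so $\mathbb I_\Psi(\Phi)$ is well defined in $(-\infty,\infty]$. Integrating and using (3.3), we obtain

$$\mathbb I_\Psi(\Phi)+\mathbb J_\Psi(q)\ge\kappa,\quad\text{with equality if and only if }\Phi=\Psi/Q\text{ a.e.} \tag{5.9}$$

Suppose that $\hat q\in\mathfrak P_+$ solves (3.4), and set $\hat\Phi=\Psi/\hat Q$. Then $\mathbb I_\Psi(\hat\Phi)+\mathbb J_\Psi(\hat q)=\kappa$. Taking $\Phi=\hat\Phi$ in (5.9) gives $\mathbb J_\Psi(q)\ge\mathbb J_\Psi(\hat q)$, with equality only for $q=\hat q$. This proves Theorem 3.4(ii). Taking $q=\hat q$ instead gives $\mathbb I_\Psi(\Phi)\ge\mathbb I_\Psi(\hat\Phi)$, with equality only for $\Phi=\hat\Phi$ a.e. This proves Theorem 3.5. ∎

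## 6 Necessity of the divergence condition

It remains to prove Proposition 3.6. The construction is modeled on the solutions with a singular part in [1, 11] and [10, Section 5].

Suppose that (D) fails. We first find $p\in\partial\mathfrak P_+$ such that every $\alpha_k\Psi/P$ is integrable. If $1\in\partial\mathfrak P_+$, take $p=1$. Otherwise $1$ is an interior point of $\mathfrak P_+$, so for each $h\in\mathfrak P$ we have $1\pm\varepsilon H>0$ for some $\varepsilon>0$. Then all the $\alpha_k$ are bounded, and any $p$ violating (D) will do. In either case $P>0$ almost everywhere.

A convex set in a finite-dimensional space has a supporting hyperplane at each boundary point. Thus there is a sequence $d\neq0$ with

$$\langle d,q-p\rangle\ge0\qquad\text{for all }q\in\overline{\mathfrak P}_+ . \tag{6.10}$$

Replacing $q$ by $p+q$ shows that $\langle d,q\rangle\ge0$ on $\overline{\mathfrak P}_+$. Define

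$$c_k=d_k+\int\alpha_k\frac\Psi P\,dt,\qquad k=0,1,\dots,n.$$

For nonzero $q\in\overline{\mathfrak P}_+$ we have $\langle c,q\rangle\ge\int Q\Psi/P\,dt>0$, so $c\in\mathfrak C_+$.

If some $q\in\mathfrak P_+$ solved (3.4) for this $c$, we would have

$$\langle d,h\rangle=\int H\left(\frac\Psi Q-\frac\Psi P\right)dt\qquad\text{for all }h\in\mathfrak P. \tag{6.11}$$

Taking $h=q-p$ and using (6.10) gives

$$0\le\langle d,q-p\rangle=-\int\frac{\Psi\,(Q-P)^2}{PQ}\,dt .$$

Hence $Q=P$ almost everywhere, and (6.11) yields $d=0$, a contradiction. ∎

## 7 Conclusions

For $\Psi\in\mathcal G_+$, the generalized moment problem with complexity constraint is solvable for every positive sequence exactly when (D) holds. The solution is then unique and minimizes $\mathbb J_\Psi$. The existence proof rests on two properties of the integral $\int\Psi/Q$: it diverges at the boundary of the cone, and its value at the solution is one of the data. The first makes its squared error a barrier, and the second allows that barrier to be added without moving the minimum.
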